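\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\mainmatter
\title{Finding Local Clusters of Cheeger Ratio $O(\sqrt{\phi})$ in an Optimal
Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Round-Optimal Distributed Local Clusters}
\institute{}
\maketitle

\begin{abstract}
We ask how many rounds of communication a network needs to find a local cluster
from a seed vertex. Suppose a connected unweighted graph with $m$ edges has a
set $S$ of Cheeger ratio at most $\phi$ and volume at most $\varsigma\le m$. For
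any fixed $\epsilon>0$, we give a deterministic CONGEST algorithm that finds a
set of Cheeger ratio $O(\sqrt\phi)$ and volume $O(\varsigma^{1+\epsilon})$ in
$O(\log\varsigma/\sqrt\phi)$ rounds, using
$O(\varsigma^{1+\epsilon}\log\varsigma/\sqrt\phi)$ messages. The seed is given
$\phi$, $\varsigma$ and $m$, and the successful seeds make up at least half of
the volume of $S$. We prove a matching lower bound of
$\Omega(\log\varsigma/\sqrt\phi)$ rounds for all small $\phi$ and all
$\varsigma\ge C/\phi$, where $C$ is a constant. It holds even with randomness
and unbounded messages. The lower bound rules out the $\phi$-independent running
times claimed by Chung and Simpson, and the other earlier bounds known to us are
at least linear in $1/\phi$. We also obtain an algorithm for the $k$-machine
model whose running time does not depend on the maximum degree.
\end{abstract}

\section{Introduction}

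A local clustering algorithm starts at a seed vertex inside a set with few
outgoing edges and looks for a set of comparable quality. When the graph is
itself a communication network, such a set is a bottleneck near the seed. We
would like to find it in few rounds, and without involving the rest of the
network.

Chung and Simpson~\cite{cs} proposed to do this by a sweep over a heat kernel
pagerank vector. Their main theorems state that if the seed is well placed in a
set of Cheeger ratio $\phi$, then a set of ratio $O(\sqrt\phi)$ is found, for a
fixed error bound, in $O(1)$ rounds when $\phi$ is known and in $O(\log n)$
rounds otherwise. These statements cannot hold in general. The diffusion time is
$\Omega(1/\phi)$, while the random walks that simulate it are cut off after a
number of steps independent of $\phi$. No other algorithm achieves these bounds
either: we exhibit $n$-vertex graphs of bounded degree on which the task takes
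$\Omega(\sqrt n\log n)$ rounds.

In this paper we determine the correct bound. For a cluster of volume at most
$\varsigma$, with $\phi$ small and $\varsigma\ge C/\phi$, the number of rounds
needed to reach Cheeger ratio $O(\sqrt\phi)$ is
\[
\Theta\!\left(\frac{\log\varsigma}{\sqrt\phi}\right).
\]
The restriction on $\varsigma$ is needed only for the lower bound, and is mild,
since every set of Cheeger ratio at most $\phi$ has volume at least $1/\phi$.
Our algorithm is deterministic. Both the volume of its output and its total
number of messages are bounded independently of the size of the network.

The algorithm has three steps, each taking $O(\log\varsigma/\sqrt\phi)$ rounds.
An accelerated PageRank iteration first selects a small region around the seed.
Chebyshev polynomials then give the heat kernel pagerank of the walk confined to
that region. Finally, this vector is rounded to a few values and swept in one
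pipelined pass. The link between the first two steps is that PageRank with a
restart probability of order $\phi$ already identifies a region suitable for
walks of length of order $\log\varsigma/\phi$. Walks of this length give
$O(\sqrt\phi)$ in place of the usual $O(\sqrt{\phi\log\varsigma})$.

\subsection{Related Work}

Local clustering goes back to Spielman and Teng~\cite{st}. Andersen, Chung and
Lang~\cite{acl} obtained Cheeger ratio $O(\sqrt{\phi\log n})$ with PageRank, and
Chung~\cite{hk} introduced heat kernel pagerank. The trade-off between ratio
$O(\sqrt{\phi/\epsilon})$ and volume $O(\varsigma^{1+\epsilon})$ is due, in the
sequential setting, to Oveis Gharan and Trevisan (see~\cite{agpt}) and to Kwok
and Lau~\cite{kl}. We extract a small sparse set from a diffusion of slowly
decaying norm in the manner of Arora, Barak and Steurer~\cite{abs}.

In the CONGEST model, Das Sarma, Molla and Pandurangan~\cite{dmp} find a local
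cluster of ratio $\tilde O(\sqrt\phi)$ in $\tilde O(n+1/\phi)$ rounds. If there
is a cut of ratio $\phi$ and balance $b$, Kuhn and Molla~\cite{km} find one of
ratio $O(\sqrt{\phi\log n})$ and balance $b/2$ in
$O(\diam(G)+\log^2n/(b\phi))$ rounds. Distributed versions of the
Spielman--Teng algorithm take $\mathrm{poly}(\log n,1/\phi)$ rounds and give
ratio $\tilde O(\phi^{1/3})$~\cite{cpz,chs}. The flow-based method of Chen et
al.~\cite{cmps} gives a global cut of ratio $O(\phi\log^2n)$, which is smaller
than $\sqrt\phi$ for small $\phi$, in $\tilde O(1/\phi^4)$ rounds (see the
discussion in~\cite{mv}). Maus and de Vos~\cite{mv} compute a number between
$\phi=\Phi(G)$ and $\sqrt{2.01\phi}$, without a cut, in $O(\log^2n/\phi)$
rounds.

The Chebyshev approximation of the heat kernel is classical; we follow the
probabilistic treatment in~\cite{sv}, and distributed use of such expansions
appears in~\cite{svkf}. On its own it may involve every vertex of a ball much
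larger than the cluster. Acceleration that remains local was recently achieved
for sequential PageRank computation~\cite{cwy,zhou}, and Li et al.~\cite{lxyz}
obtain ratio $O(\sqrt{\phi\log\varsigma})$ in sequential time
$\varsigma^{1+o(1)}$. We claim no new sequential bound. Our first step is closest
to the algorithm of Zhou~\cite{zhou}, which already combines a decreasing
threshold, a second energy for the accelerated recurrence, and an amortized
bound on the active volume. That algorithm works in stages and enforces a cap on
the total mass, which is a global constraint. Our variant needs no cap and
lowers the threshold in every iteration, so that an iteration is a single round.

Expanders of large girth were used for related lower bounds by G\"o\"os and
Suomela~\cite{gs}. See also the $\Omega(\log n)$ bound for conductance testing
in~\cite{fv} and the diameter bounds in~\cite{mv}.

\section{The Setting and Our Contributions}

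\subsection{Models of Computation}

Throughout, $G=(V,E)$ is simple, connected, undirected and unweighted, with $n$
vertices and $m\ge2$ edges. Local computation is free in both models below.

\subsubsection{The CONGEST model}
Each vertex is a processor that knows its own $O(\log n)$-bit ID and those of
its neighbors. In each synchronous round, $O(\log n)$ bits may cross each edge.
Our clustering algorithm is started by the seed alone, which knows $m$ and the
input parameters, all specified by $O(\log n)$ bits. Every other node sleeps
until it receives a message. The sender of its first message, with ties broken
by ID, becomes its \emph{parent}. All messages carry the parameters and the
round number. The LOCAL model is the same model with no limit on message size.

\subsubsection{The $k$-machine model}
Here $k$ machines, $2\le k\le n$, are joined pairwise by links that carry
$O(\log n)$ bits per round~\cite{knpr}. Each vertex is assigned to a \emph{home}
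machine independently and uniformly at random. The home of $v$ knows the
neighbors of $v$ and their homes.

\subsection{Local Clusters and Heat Kernel Pagerank}

\subsubsection{Functions on the graph}
Let $d_v$ be the degree of $v$. All norms are weighted by degree:
\[
\ip fg=\sum_vd_vf(v)g(v),\qquad \|f\|^2=\ip ff,\qquad
\|f\|_1=\sum_vd_v|f(v)|.
\]
We write $f_+=\max\{f,0\}$, $\one_A$ for the indicator of $A$, and
$\one=\one_V$. Let $Pf(v)$ be the average of $f$ over the neighbors of $v$, and
let $L=I-P$. The operator $L$ is self-adjoint with spectrum in $[0,2]$, and
\[
\Dir(f):=\ip f{Lf}=\sum_{uv\in E}(f(u)-f(v))^2 .
\]
For a seed $s$ put $b_s=\one_{\{s\}}/d_s$. Then $\ip f{b_s}=f(s)$ and
$\|b_s\|\le1$.

\subsubsection{Personalized heat kernel pagerank}
Let $X_t$ be the random walk that moves to a uniform neighbor at rate one. The
personalized heat kernel pagerank is
$\rho_{t,s}(v)=\Pr_s[X_t=v]=d_v\,(e^{-tL}b_s)(v)$. We use a version confined to
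a set $U$. Let $P_Uf=\one_UP(\one_Uf)$, and let $\tau$ be the first time at
which the walk is outside $U$. The vector $h=e^{-t(I-P_U)}(\one_Ub_s)$ satisfies
$h\ge0$, $\|h\|_1\le1$, and $\ip wh=\Ex_s[w(X_t);\,\tau>t]$ for every $w$.

\subsubsection{Cheeger ratio}
Let $\vol(S)=\sum_{v\in S}d_v$, and let $\partial S$ be the set of edges leaving
$S$. For $\emptyset\ne S\ne V$ the Cheeger ratio is
$\Phi(S)=|\partial S|/\min\{\vol(S),2m-\vol(S)\}$, and $\Phi(G)$ is its minimum.
We use two standard forms of Cheeger's inequality~\cite[Chapter~2]{book}.
\begin{itemize}
\item[(C1)] If $f\ge0$ and $f\ne0$, then some nonempty set $T=\{f>c\}$ with
$c\ge0$ has $|\partial T|/\vol(T)\le\sqrt{2\Dir(f)}/\|f\|$.
\item[(C2)] If $f$ is not constant, then some set $T=\{f>c\}$ with
$\min f\le c<\max f$ has $\Phi(T)\le\sqrt{2\Dir(f)}/\min_a\|f-a\one\|$.
\end{itemize}

\subsubsection{Local cluster and sparse cut}
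In the local clustering problem there is an unknown set $S$ with
$\Phi(S)\le\phi$ and $\vol(S)\le\varsigma\le m$. From most seeds in $S$, counted
by volume, the algorithm must find a set $T$ of small Cheeger ratio, and each
node must know whether it belongs to $T$. Sleeping nodes are outside $T$. As
usual, $T$ need not contain the seed. In the sparse cut problem there is no seed
and the comparison is with $\Phi(G)$.

\subsection{Our Results}

Our main result is Theorem~\ref{thm:main}. For $0<\epsilon,\delta\le1$, and from
all seeds in $S$ except a $\delta$ fraction, a deterministic algorithm finds a
set of Cheeger ratio $O(\sqrt{\phi/(\epsilon\delta)})$ and volume
$O(\varsigma^{1+\epsilon})$. It uses $O(\log\varsigma/\sqrt\phi)$ rounds and
$O(\varsigma^{1+\epsilon}\log\varsigma/\sqrt\phi)$ messages. If $\phi$ is not
known, a set of this quality is available after the same number of rounds,
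although the search may continue afterwards (Theorem~\ref{thm:unknown}).

More generally, fix $\epsilon$ and $\delta$. For any $\psi\le1$ that is at least
a suitable constant times $\sqrt\phi$, ratio $5\psi$ and volume
$O(\varsigma^{1+O(\phi/\psi^2)})$ are reached in $O(\log\varsigma/\psi)$ rounds
(Theorems~\ref{thm:correct} and~\ref{thm:time}). Theorem~\ref{thm:lower} shows
that this number of rounds is optimal whenever $\psi$ is below an absolute
constant and $\varsigma\ge C/\phi$. The lower bound places no restriction on the
volume or the location of the output.

There are two further consequences. Given $\phi\ge\Phi(G)$, a cut of ratio
$5\sqrt\phi$ can be found with high probability in
$O(\diam(G)+\log n/\sqrt\phi)$ rounds, with no assumption or guarantee on
balance (Corollary~\ref{cor:cut}). In the $k$-machine model, our local cluster
is found with high probability in
$O((\varsigma^{1+\epsilon}/k^2+\log n)\log\varsigma/\sqrt\phi)$ rounds
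(Theorem~\ref{thm:k}). High probability means at least $1-1/n$.

\section{Fast Distributed Heat Kernel Pagerank in a Small Region}

We first choose the region. For $0<\alpha\le1$ let
\[
Q=I+L/\alpha,\qquad \theta=(1+2/\alpha)^{-1/2},\qquad p=Q^{-1}b_s .
\]
Thus $p$ is a personalized PageRank vector divided by the degrees. Write
$\ip fg_Q=\ip f{Qg}$ and $\|f\|_Q^2=\ip ff_Q$. We have $Q\one=\one$, and hence
$\ip\one p=1$. The spectrum of $Q$ lies in $[1,\theta^{-2}]$, so
\begin{equation}\label{eq:norms}
\|f\|_Q\le\|Qf\|\le\theta^{-1}\|f\|_Q\le\theta^{-2}\|f\|.
\end{equation}
Algorithm~\ref{alg:region} is a projected form of Nesterov's
method~\cite{nesterov} with a decreasing threshold; compare~\cite{zhou}.

\begin{algorithm}
\caption{DistributedRegion}\label{alg:region}
\textbf{input:} a seed $s$, a rate $0<\alpha\le1$, a threshold
$0<\lambda\le1/2$\\
\textbf{output:} a set of nodes $U$
\begin{algorithmic}[1]
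\State $K\gets\lceil(2/\theta)\ln(1/\lambda)\rceil$,\quad
$\eta\gets\theta^3\lambda/24$,\quad $x_0\gets0$,\quad $z_0\gets0$
\For{$i=0,\dots,K-1$, each node computing its own coordinate,}
\State $\lambda_i\gets\max\{\lambda,(1-\theta/2)^i\}$,\quad
$y_i\gets(x_i+\theta z_i)/(1+\theta)$
\State $\bar z_i\gets(1-\theta)z_i+\theta y_i-\theta(Qy_i-b_s+\lambda_i\one)$
\State $z_{i+1}\gets\eta\lfloor(\bar z_i)_+/\eta\rfloor$,\quad
$x_{i+1}\gets(1-\theta)x_i+\theta z_{i+1}$
\State every $v$ with $z_{i+1}(v)>0$ sends the integer $z_{i+1}(v)/\eta$ to its
neighbors
\EndFor
\State \Return $U=\{v:x_K(v)>\lambda\}$
\end{algorithmic}
\end{algorithm}

Silence is read as zero. A node can therefore maintain its coordinates of
$Pz_i$, $Px_i$ and $Py_i$ from the sums of the values it receives. At a sleeping
node $\bar z_i=-\theta\lambda_i<0$, so such a node has nothing to send.

\begin{theorem}\label{thm:region}
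DistributedRegion takes $K=O(\log(1/\lambda)/\sqrt\alpha)$ rounds and sends at
most $24K/\lambda$ values, each of $O(\log(1/(\alpha\lambda)))$ bits. Its output
has $\vol(U)\le4/\lambda$, and for every function $w$,
\begin{equation}\label{eq:exit}
\Ex_s\big[e^{-\alpha\tau}w(X_\tau);\,\tau<\infty\big]
\le\sqrt{10\lambda}\,\|w\|_Q .
\end{equation}
\end{theorem}

\begin{proof}
The formula for $\lambda_i$ gives $\lambda_0=1$ and $\lambda_K=\lambda$. Define
\[
F_i(x)=\tfrac12\|Q(x-p)\|^2+\lambda_i\ip\one x,\qquad
\En_i(x,z)=F_i(x)+\tfrac12\|z-p\|_Q^2 .
\]
We show by induction that
\begin{equation}\label{eq:inv}
\En_i(x_i,z_i)\le4\lambda_i\qquad(0\le i\le K).
\end{equation}
By (\ref{eq:norms}), $\En_0(0,0)\le\|b_s\|^2\le1$. Assume (\ref{eq:inv}) for
some $i<K$, and omit the index $i$ from $x,y,z,\bar z,F$ and $\En$.

\emph{The active volume.} Since $0\le\theta z\le x$, the hypothesis gives
$\|x\|_1\le4$, $\|z\|_1\le4/\theta$ and $\|y\|_1\le4+\|z\|_1$. With
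(\ref{eq:norms}) it also gives
\[
\|Qy-b_s\|\le\|Q(x-p)\|+\|z-p\|_Q\le4\sqrt{\lambda_i}.
\]
Let $A_i=\{\bar z>0\}$. By Cauchy--Schwarz,
\[
\|z_{i+1}\|_1\le\ip{\one_{A_i}}{\bar z}
\le\|z\|_1+4\theta+4\theta\sqrt{\lambda_i\vol(A_i)}-\theta\lambda_i\vol(A_i).
\]
Since $4\sqrt a\le8+a/2$ for $a\ge0$, we conclude that
\begin{equation}\label{eq:active}
\lambda_i\vol(A_i)\le24+\frac2\theta\big(\|z_i\|_1-\|z_{i+1}\|_1\big)
\le\frac{32}{\theta^2}.
\end{equation}

\emph{One step without rounding.} Put
\[
z'=\bar z_+,\quad x'=(1-\theta)x+\theta z',\quad
u=(1-\theta)z+\theta y,\quad q=Qy-b_s+\lambda_i\one .
\]
Substituting $x=(1+\theta)y-\theta z$ shows that $x'-y=\theta(z'-u)$. Because
$Q\one=\one$, for every $f$ we have
\[
F(y+f)=F(y)+\ip qf_Q+\tfrac12\|Qf\|^2 .
\]
Apply this with $f=x'-y$, $x-y$ and $p-y$, and use
$x'-y=(1-\theta)(x-y)+\theta(p-y)+\theta(z'-p)$. With (\ref{eq:norms}) and
$F(p)=\lambda_i$ we obtain
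\begin{equation}\label{eq:step}
F(x')\le(1-\theta)F(x)+\theta\lambda_i-\tfrac\theta2\|y-p\|_Q^2
+\theta\ip q{z'-p}_Q+\tfrac12\|z'-u\|_Q^2 .
\end{equation}
Now $\theta q=u-z'+\nu$, where $\nu=z'-\bar z$ is nonnegative and vanishes
wherever $z'>0$. If $z'(v)=0$, then $Qz'(v)=-Pz'(v)/\alpha\le0$. Hence
$\ip\nu{z'-p}_Q=\ip\nu{Qz'-b_s}\le0$. The last two terms of (\ref{eq:step})
therefore sum to at most
\[
\ip{u-z'}{z'-p}_Q+\tfrac12\|z'-u\|_Q^2
=\tfrac12\|u-p\|_Q^2-\tfrac12\|z'-p\|_Q^2 .
\]
By convexity, $\|u-p\|_Q^2\le(1-\theta)\|z-p\|_Q^2+\theta\|y-p\|_Q^2$. So
\[
\En(x',z')\le(1-\theta)\En(x,z)+\theta\lambda_i\le(4-3\theta)\lambda_i .
\]

\emph{Rounding.} We have $z_{i+1}=z'-r$ and $x_{i+1}=x'-\theta r$ with
$0\le r\le\eta\one_{A_i}$. By (\ref{eq:active}),
$\|r\|\le\theta^2\sqrt{\lambda_i}/4$. The quantity $\sqrt{2\En(x,z)}$ is the
Euclidean length of
\[
\Big(\|Q(x-p)\|,\ \|z-p\|_Q,\ \sqrt{2\lambda_i\|x\|_1}\Big).
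\]
Rounding increases each of the first two entries by at most $\|r\|/\theta$ and
does not increase the third. Thus
\[
\sqrt{\En_i(x_{i+1},z_{i+1})}
\le\big(\sqrt{4-3\theta}+\theta/4\big)\sqrt{\lambda_i}
\le\sqrt{(4-2\theta)\lambda_i}\le\sqrt{4\lambda_{i+1}} .
\]
Since $\lambda_{i+1}\le\lambda_i$ and $x_{i+1}\ge0$, this proves
(\ref{eq:inv}).

\emph{Cost.} Summing the first inequality of (\ref{eq:active}) over $i$ gives
$\sum_i\vol(A_i)\le24K/\lambda$, which bounds the number of values sent. Each is
an integer at most $4/(\theta\eta)$. Also $\|x_K\|_1\le4$, so
$\vol(U)\le4/\lambda$.

\emph{The exit bound.} Split $x_K=a+\tilde x$ with $a=\min\{x_K,\lambda\}$, so
that $\tilde x$ is supported in $U$. Both parts are nonnegative and
nondecreasing functions of $x_K$. Hence $\ip a{\tilde x}_Q\ge0$, that is,
$\ip a{x_K}_Q\ge\|a\|_Q^2$. It follows that
\[
\|\tilde x-p\|_Q^2=\|x_K-p\|_Q^2+2a(s)-2\ip a{x_K}_Q+\|a\|_Q^2\le10\lambda .
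\]
Let $\tilde w(v)=\Ex_v[e^{-\alpha\tau}w(X_\tau);\,\tau<\infty]$. Then
$\tilde w=w$ outside $U$. Conditioning on the first jump gives
$(1+\alpha)\tilde w=P\tilde w$ on $U$, so $Q\tilde w=0$ there. Thus $\tilde w$
is $Q$-orthogonal to every function supported in $U$, in particular to
$w-\tilde w$ and to $\tilde x$. The former gives $\|\tilde w\|_Q\le\|w\|_Q$, and
the latter gives
\[
\tilde w(s)=\ip{\tilde w}p_Q=\ip{\tilde w}{p-\tilde x}_Q
\le\sqrt{10\lambda}\,\|w\|_Q ,
\]
as required.
\end{proof}

Next we compute the heat kernel inside a given region. Let $Y_t$ be the sum of a
Poisson number, with mean $t$, of independent uniform signs.

\begin{algorithm}
\caption{DistributedConfinedPHKPR}\label{alg:heat}
\textbf{input:} a set $U$, a bound $B\ge\vol(U)$, a vector $b$ supported in $U$
with $\|b\|\le1$, a time $t>0$, and $\psi,\xi\in(0,1]$\\
\textbf{output:} an estimate $\hat h$ of $h=e^{-t(I-P_U)}b$
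\begin{algorithmic}[1]
\State $R\gets\lceil\psi t+\psi^{-1}\ln(4/\xi)\rceil$,\quad $a_0\gets b$
\For{$j=1,\dots,R$}
\State every $v$ with $a_{j-1}(v)\ne0$ sends this value to its neighbors
\State $a_j\gets P_Ua_0$ if $j=1$, and $a_j\gets2P_Ua_{j-1}-a_{j-2}$ otherwise
\State round each entry of $a_j$ toward zero to a multiple of
$\xi/(2R^2\sqrt B)$
\EndFor
\State \Return $\hat h=\sum_{j=0}^R\Pr[\,|Y_t|=j\,]\,a_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:heat}
DistributedConfinedPHKPR returns a vector supported in $U$ with
$\|\hat h-h\|\le\xi$. It takes $R$ rounds and sends at most $RB$ values. Apart
from the entries of $b$, each has $O(\log(2RB/\xi))$ bits.
\end{theorem}

\begin{proof}
Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first
and second kind. On $[-1,1]$, which contains the spectrum of $P_U$, we have
$|\mathsf T_j|\le1$ and $|\mathsf U_j|\le j+1$. The identity
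$\Ex\cos(\omega Y_t)=e^{-t(1-\cos\omega)}$ gives
\[
h=\sum_{j\ge0}\Pr[\,|Y_t|=j\,]\,\mathsf T_j(P_U)b .
\]
Also $\Ex e^{\psi Y_t}=e^{t(\cosh\psi-1)}\le e^{t\psi^2}$. So the terms with
$j>R$ have total norm at most $2e^{t\psi^2-\psi R}\le\xi/2$.

The rounding error $r_i$ in step $i$ has norm at most $\xi/(2R^2)$. By the
Chebyshev recurrence,
$a_j-\mathsf T_j(P_U)b=\sum_{i=1}^j\mathsf U_{j-i}(P_U)r_i$, which has norm at
most $\xi/2$. This proves the error bound. It also shows that
$|a_j(v)|\le\|a_j\|\le2$, which bounds the number of bits. Only nodes of $U$
send messages.
\end{proof}

\section{Distributed Local Cluster Detection}

Sorting the nodes by their values would take too long. Instead we round the
values to the geometric grid
\[
\Gamma=\{0\}\cup\big\{\pm(\xi/\sqrt B)(1+\psi/20)^j:\ j=0,1,2,\dots\big\}.
\]
Write $[a]$ for $a$ rounded toward zero to a point of $\Gamma$. This map is
nondecreasing, and $|a-[a]|\le\xi/\sqrt B+\psi|a|/20$.

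\begin{algorithm}
\caption{AcceleratedLocalCluster}\label{alg:cluster}
\textbf{input:} a seed $s$, a volume $2\le\varsigma\le m$, and
$\psi,\epsilon\in(0,1]$\\
\textbf{output:} a set $T$ with $\Phi(T)\le5\psi$, or \textsc{fail}
\begin{algorithmic}[1]
\State $\alpha\gets\epsilon\psi^2/4$; if $\alpha<1/\varsigma$, \Return
\textsc{fail}
\State $t\gets\psi^{-2}\ln\varsigma$,\quad
$W\gets400\varsigma^{1+\epsilon}$,\quad $B\gets2W$,\quad
$\xi\gets\psi/(400\varsigma)$
\If{$m\ge W$}
\State $U\gets$ DistributedRegion$(s,\alpha,4/W)$,\quad $\mu\gets0$
\Else
\State $U\gets V$,\quad $\mu\gets1/(2m)$
\EndIf
\State $\hat h\gets$ DistributedConfinedPHKPR$(U,B,\one_Ub_s,t,\psi,\xi)$
\State $f(v)\gets[\hat h_+(v)-\mu]$ for every $v$
\State sweep the nonempty proper subsets of $V$ of the form $\{f\ge c\}$ with
$c>[-\mu]$
\State \Return one of least volume among those with Cheeger ratio at most
$5\psi$, or \textsc{fail} if there is none
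\end{algorithmic}
\end{algorithm}

In both branches $\vol(U)\le B$. The second branch handles graphs so small that
the cluster may occupy a large part of them.

\paragraph{\textbf{Distributed Sweep Algorithm.}}
We use the incremental counts of~\cite{dmp}, summed along a tree;
compare~\cite{km}. Let $A=\{f>[-\mu]\}$. The nodes of $A$ have $\hat h>0$, so
they are awake and lie in $U$. Each sends its value to its neighbors, and a
silent node has value $[-\mu]$. Let $n_v^-$ and $n_v^+$ count the neighbors of
$v$ with a smaller and a larger value, respectively. An edge inside $\{f\ge c\}$
contributes zero to the second sum below, so
\[
\vol(\{f\ge c\})=\sum_{f(v)\ge c}d_v,\qquad
|\partial\{f\ge c\}|=\sum_{f(v)\ge c}(n_v^--n_v^+).
\]
Each $v\in A$ creates a record $(f(v),d_v,n_v^--n_v^+)$. Records travel to the
seed along parent edges, and records with the same first entry are merged by
adding their other entries. The seed chooses $c$ and sends it back along the
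edges that carried records.

\begin{lemma}\label{lem:sweep}
Suppose that $R_0\ge1$ rounds precede the sweep, and let
$J=|\Gamma\cap[-2,2]|$. Then the sweep takes $O(R_0+J)$ rounds and $O(R_0B)$
messages.
\end{lemma}

\begin{proof}
All values of $f$ lie in $[-2,2]$. Number the grid points there $1,\dots,J$. Let
$r(v)\le R_0$ be the round in which a node $v$ woke, with $r(s)=0$. Node $v$
forwards its merged record for the $j$th grid point, if it has one, in round
$R_0-r(v)+j$ of the collection. Its children woke later than it did, so their
records for this point have already arrived. No edge carries two records in one
round. Each of the at most $B$ original records crosses at most $R_0$ edges, and
the reply costs no more.
\end{proof}

We now describe the good seeds. Let $\vol(S)\le m$ and $\gamma\ge\Phi(S)$. Fix a
minimizer $w$ of $\Dir(w)-\gamma\|w\|^2$ subject to $0\le w\le\one_S$. Let
$\chi=\one_S-\frac{\vol(S)}{2m}\one$, and let $\Pi$ be the orthogonal projection
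onto the eigenspaces of $L$ with eigenvalues in $(0,\gamma]$. Define
\[
S_\gamma=\{s\in S:\ w(s)^2\ge1/2\ \text{ and }\ \Pi\chi(s)\ge1/4\}.
\]

\begin{lemma}\label{lem:core}
We have $Lw\le\gamma w$ at every vertex, and
$\vol(S\setminus S_\gamma)\le18\,\Phi(S)\vol(S)/\gamma$.
\end{lemma}

\begin{proof}
The derivative of the objective with respect to $w(v)$ is
$2d_v(Lw-\gamma w)(v)$. If $w(v)>0$, then $w(v)$ may be decreased, so this
derivative is at most zero. If $w(v)=0$, then $Lw(v)=-Pw(v)\le0$.

Comparing $w$ with $\one_S$ gives
$\sum_{v\in S}d_v(1-w(v)^2)\le|\partial S|/\gamma$. So the first condition fails
on a volume of at most $2|\partial S|/\gamma$. Since $\chi\perp\one$, we have
$\|\chi-\Pi\chi\|^2\le\Dir(\chi)/\gamma=|\partial S|/\gamma$. As $\chi\ge1/2$ on
$S$, the second condition fails on a volume of at most $16|\partial S|/\gamma$.
\end{proof}

The next lemma reduces the analysis to a lower bound on the norm of the heat
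kernel vector.

\begin{lemma}\label{lem:round}
Run Algorithm~\ref{alg:heat} with $b\ge0$. Suppose that either $\mu=0$, or $U=V$
and $\mu=\ip\one b/(2m)$. Let $g=h-\mu\one$ and $f=[\hat h_+-\mu\one]$. If
$\xi\le\psi\|g\|/100$, then
\[
\|f-g\|\le\frac\psi{10}\|g\|,\qquad
\sqrt{\Dir(f)}\le
\left(\sqrt{\frac{\ln(1/\|g\|)}t}+\frac{\sqrt2\,\psi}{10}\right)\|g\| .
\]
\end{lemma}

\begin{proof}
Since $h\ge0$, the vector $\hat h_+-\mu\one$ is within $\xi$ of $g$. It is
supported in $U$, so rounding moves it by at most $\xi+\psi(\|g\|+\xi)/20$. This
gives the first bound.

Let $g_r=e^{-r(I-P_U)}(b-\mu\one)$, so that $g_t=g$ and $\|g_0\|\le1$. By the
spectral theorem, $\ln\|g_r\|$ is a convex function of $r$. Its derivative is
$-\Dir(g_r)/\|g_r\|^2$, so $t\,\Dir(g)/\|g\|^2\le\ln(1/\|g\|)$. Finally,
$\sqrt{\Dir(f)}\le\sqrt{\Dir(g)}+\sqrt2\,\|f-g\|$.
\end{proof}

\begin{theorem}\label{thm:correct}
Suppose that $\vol(S)\le\varsigma$, $\Phi(S)\le\gamma\le\epsilon\psi^2/4$ and
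$s\in S_\gamma$. Then AcceleratedLocalCluster returns a set $T$ with
\[
\Phi(T)\le5\psi\qquad\text{and}\qquad
\vol(T)\le608\,\varsigma^{1+2\gamma/\psi^2}.
\]
\end{theorem}

\begin{proof}
Since $G$ is connected, $\alpha\ge\Phi(S)\ge1/\varsigma$, so the algorithm
passes its first line. Let $g=h-\mu\one$ and
$M=16\varsigma e^{2\gamma t}=16\varsigma^{1+2\gamma/\psi^2}$. Then $19M\le W$
and $M\le16\varsigma^{3/2}\le\varsigma^6$. We claim that
\begin{equation}\label{eq:large}
\|g\|^2\ge1/M .
\end{equation}

If $m<W$, then $1/4\le\ip\chi{\Pi b_s}\le\sqrt\varsigma\,\|\Pi b_s\|$ and
$\|g\|\ge e^{-\gamma t}\|\Pi b_s\|$. Together these give (\ref{eq:large}).

If $m\ge W$, then $g=h$. By Lemma~\ref{lem:core}, $e^{\gamma r}w(X_r)$ is a
nonnegative submartingale. Stopping it at $\min\{t,\tau\}$ gives
\[
e^{-\gamma t}w(s)\le\ip wh
+e^{\alpha t}\,\Ex_s[e^{-\alpha\tau}w(X_\tau);\,\tau<\infty].
\]
The same lemma gives $\Dir(w)\le\gamma\|w\|^2$, so $\|w\|_Q^2\le2\varsigma$. By
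(\ref{eq:exit}) with $\lambda=4/W$, the expectation is at most
$\varsigma^{-\epsilon/2}/\sqrt5=e^{-2\alpha t}/\sqrt5$. Since $\gamma\le\alpha$,
\[
\sqrt\varsigma\,\|h\|\ge\ip wh
\ge\Big(\frac1{\sqrt2}-\frac1{\sqrt5}\Big)e^{-\gamma t}\ge\frac14e^{-\gamma t},
\]
and (\ref{eq:large}) follows again.

In particular $\|g\|\ge1/(4\varsigma)$ and $\ln(1/\|g\|)\le3\ln\varsigma$.
Lemma~\ref{lem:round} therefore applies, and gives $\|f-g\|\le\|g\|/10$ and
$\sqrt{\Dir(f)}\le2\psi\|g\|$.

Suppose first that $m\ge19M$, and put $\sigma=\|g\|^2/8$. We have
$\|g_+\|_1\le1$. Since $g\ge-\mu$, the negative part of $g$ has squared norm at
most $2m\mu^2\le1/(2m)\le\|g\|^2/4$. Using $(a-\sigma)_+^2\ge a^2-2\sigma a$ for
$a\ge0$, we get
\[
\|(g-\sigma)_+\|^2\ge\|g_+\|^2-2\sigma\ge\|g\|^2/2 .
\]
Thus $f'=(f-\sigma)_+$ has $\|f'\|\ge0.6\|g\|$, and $\Dir(f')\le\Dir(f)$. On the
support of $f'$, either $g>\sigma/2$ or $|f-g|>\sigma/2$. Its volume is
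therefore at most
\[
\frac2\sigma+\frac{4\|f-g\|^2}{\sigma^2}\le\frac{19}{\|g\|^2}\le19M\le m .
\]
By (C1), some level set of $f'$ has Cheeger ratio at most
$2\sqrt2\,\psi/0.6<5\psi$ and volume at most $19M$.

Suppose instead that $m<19M$. Then $m<W$, so $U=V$ and $g\perp\one$. Hence
$\|f-a\one\|\ge0.9\|g\|$ for every $a$. By (C2), some level set of $f$ has
Cheeger ratio less than $5\psi$, and its volume is at most $2m<38M$.

In both cases the set is among those swept, because $f\ge[-\mu]$ everywhere and
$\sigma>0\ge[-\mu]$. The returned set thus has volume at most $38M$.
\end{proof}

\begin{theorem}\label{thm:time}
For every seed, AcceleratedLocalCluster runs in the CONGEST model in
$O\big(\frac{\log\varsigma}{\psi\sqrt\epsilon}\big)$ rounds and sends
$O\big(\frac{\varsigma^{1+\epsilon}\log\varsigma}{\psi\sqrt\epsilon}\big)$
messages.
\end{theorem}

\begin{proof}
After the first line, $1/\alpha$, $1/\psi$, $1/\xi$ and $B$ are all at most
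$\varsigma^{O(1)}$. So every message has $O(\log n)$ bits. Moreover
$K=O(\log\varsigma/(\psi\sqrt\epsilon))$, and $R$ and $J$ are
$O(\log\varsigma/\psi)$. Add the bounds of Theorems~\ref{thm:region}
and~\ref{thm:heat} and Lemma~\ref{lem:sweep}.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a deterministic CONGEST algorithm with the following properties. Its
seed is given $m$, a volume $2\le\varsigma\le m$, and
$\phi,\epsilon,\delta\in(0,1]$. It always finishes within
\[
O\!\left(\frac{\log\varsigma}{\sqrt\phi}\right)\text{ rounds}
\qquad\text{and}\qquad
O\!\left(\frac{\varsigma^{1+\epsilon}\log\varsigma}{\sqrt\phi}\right)
\text{ messages}.
\]
Every set $S$ with $\vol(S)\le\varsigma$ and $\Phi(S)\le\phi$ contains a set of
seeds of volume at least $(1-\delta)\vol(S)$ from which the algorithm returns a
set $T$ with
\[
\Phi(T)=O\big(\sqrt{\phi/(\epsilon\delta)}\big)\qquad\text{and}\qquad
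\vol(T)=O(\varsigma^{1+\epsilon}).
\]
All implied constants are absolute.
\end{theorem}

\begin{proof}
Take $\gamma=18\phi/\delta$ and $\psi=\sqrt{4\gamma/\epsilon}$. If $\psi>1$,
return $\{s\}$. Otherwise run AcceleratedLocalCluster and apply
Lemma~\ref{lem:core} and Theorems~\ref{thm:correct} and~\ref{thm:time}, noting
that $\psi\sqrt\epsilon\ge\sqrt\phi$.
\end{proof}

When $\phi$ is unknown we try a sequence of guesses, as in~\cite{cs}. Begin with
the set $\{s\}$, and run AcceleratedLocalCluster with
$\psi=1,\frac12,\frac14,\dots$ until a run fails. The \emph{current set} is the
last one returned. At the end the seed confirms it along the tree of the run
that produced it. If no bound on the volume is known, one may take
$\varsigma=m$.

\begin{theorem}\label{thm:unknown}
Let $\vol(S)\le\varsigma\le m$, $\phi=\Phi(S)$, $0<\delta\le1$ and
$s\in S_{18\phi/\delta}$. After $O(\log\varsigma/\sqrt\phi)$ rounds, and at all
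later times, the current set has Cheeger ratio
$O(\sqrt{\phi/(\epsilon\delta)})$ and volume $O(\varsigma^{1+\epsilon})$. If $T$
is the final set, the procedure stops within
$O(\log\varsigma/(\sqrt\epsilon\,\Phi(T)))$ rounds.
\end{theorem}

\begin{proof}
Let $\psi_0=\sqrt{72\phi/(\epsilon\delta)}$. Every returned set lies in a region
of volume at most $B$. If $\psi_0>1$, every set has the required ratio.
Otherwise all runs with $\psi\ge\psi_0$ succeed by Theorem~\ref{thm:correct}.
The last of them, and any later successful run, returns a set of ratio at most
$10\psi_0$. The time bounds of Theorem~\ref{thm:time} form a geometric series,
so the runs down to a given $\psi$ take $O(\log\varsigma/(\psi\sqrt\epsilon))$
rounds in total. Both claims follow, since the failing run has
$\psi\ge\Phi(T)/10$.
\end{proof}

For the sparse cut problem we replace the seed by a random starting vector, as
in the power method used in~\cite{mv}. Here all nodes start awake.

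\begin{corollary}\label{cor:cut}
Given $\phi$ with $\Phi(G)\le\phi\le1$, a randomized CONGEST algorithm finds a
set of Cheeger ratio at most $5\sqrt\phi$ with high probability in
$O(\diam(G)+\log n/\sqrt\phi)$ rounds.
\end{corollary}

\begin{proof}
Build a BFS tree and use it to compute $n$ and $m$. Each node picks $i_v$
uniformly from $\{1,\dots,n\}$ and sets $b(v)=i_v/(2mn)$. Then $\|b\|\le1$.
Compute $\mu=\ip\one b/(2m)$ on the tree.

By the easy direction of Cheeger's inequality, $L$ has a unit eigenvector
$\varphi\perp\one$ with eigenvalue at most $2\phi$. Some $v$ has
$d_v|\varphi(v)|\ge1/n$. Given the other choices, the $n$ possible values of
$\ip b\varphi$ are at least $1/(2mn^2)$ apart. So
$|\ip b\varphi|\ge1/(4mn^2)\ge n^{-5}$ with probability at least $1-1/n$.

Run Algorithm~\ref{alg:heat} with $U=V$, $B=2m$, $\psi=\sqrt\phi$,
$t=\phi^{-1}\ln n$ and $\xi=\psi n^{-7}/100$. On the event above,
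$\|g\|\ge n^{-7}$ and $g\perp\one$. Lemma~\ref{lem:round} and (C2) give a level
set of $f$ with ratio at most $\sqrt2(\sqrt7+0.15)\psi/0.9<5\psi$. The sweep
finds it on the BFS tree, with depths in place of waking times, in
$O(\diam(G)+\log n/\psi)$ rounds.
\end{proof}

\section{A Matching Lower Bound}

In this section the algorithm is given much more power. It runs in the LOCAL
model with all nodes awake, may use shared randomness, and may know $G$ up to
isomorphism. It may return any set of vertices.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds whenever
$0<\phi\le\psi\le1/45$ and $\varsigma\ge C/\phi$. There is a graph $G$ of
maximum degree $14$ with $n=\Theta(\varsigma)$, and a set $S$ with
$\vol(S)=m\le\varsigma$ and $\phi/2\le\Phi(S)\le\phi$, with this property. If
the IDs are a uniformly random permutation of $1,\dots,n$, then for every seed,
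any algorithm that uses at most $c\log(\psi\varsigma)/\psi$ rounds returns a set
of Cheeger ratio at most $\psi$ with probability less than $1/100$.
\end{theorem}

\begin{proof}
\emph{The graph.} For each prime $q>13$ with $q\equiv1\pmod4$, Lubotzky,
Phillips and Sarnak~\cite{lps} construct a $14$-regular graph $H$ on $N$
vertices, where $N$ is $q(q^2-1)$ or half of that. Its second largest adjacency
eigenvalue is at most $2\sqrt{13}$, and its girth is at least
$\frac23\log_{13}N$. Let $\ell=\lfloor1/(45\psi)\rfloor$. Consecutive primes of
this form have bounded ratio, so we may choose $H$ with
$c_0\varsigma\le14N\ell\le\varsigma$ for an absolute $c_0>0$. Then
$N=\Theta(\psi\varsigma)$, and $N$ is as large as we wish if $C$ is large.

Let $j=\lfloor7N\ell\phi\rfloor$, so that $1\le j\le N/4$. A maximal matching of
$H$ has at least $7N/27$ edges, so $H$ has a matching $\mathcal M$ with $j$
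edges. By the eigenvalue bound, a set of $a\le N/2$ vertices has at least
$(7-\sqrt{13})a\ge3a$ outgoing edges in $H$. It thus has at least $2a$ outgoing
edges in $H-\mathcal M$.

Take two copies of $H$. For each $uv\in\mathcal M$, replace the edges $u_1v_1$
and $u_2v_2$ by $u_1v_2$ and $u_2v_1$. The resulting graph $H'$ is a connected
cover of $H$, so its girth is no smaller. Obtain $G$ by replacing each edge of
$H'$ with a path of $\ell$ edges. We call the vertices of $H'$ \emph{branch
vertices}. Let $S$ consist of the branch vertices of the first copy, the paths
between them, and the interior of one of the two crossing paths for each edge of
$\mathcal M$. Then $\vol(S)=14N\ell=m$ and $|\partial S|=2j$, so
$\phi/2\le\Phi(S)\le\phi$.

\emph{A sparse set distinguishes the two copies.} For $T\subseteq V$, let $a_i$
be the fraction of the branch vertices of copy $i$ that lie in $T$. We claim
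that
\begin{equation}\label{eq:split}
\Phi(T)\le\psi\quad\Longrightarrow\quad|a_1-a_2|\ge1/2 .
\end{equation}
Suppose that $|a_1-a_2|<1/2$. Passing to the complement if necessary, assume
that $a_1+a_2\le1$. Then $a_i<3/4$, so $\min\{a_i,1-a_i\}\ge a_i/3$. The
expansion of $H-\mathcal M$ gives $|\partial T|\ge\frac23N(a_1+a_2)$. Each of
the paths that meets $T$ has an end in $T$ or contains an edge of $\partial T$.
Hence
\[
\vol(T)\le2\ell\big(14N(a_1+a_2)+|\partial T|\big)\le44\ell\,|\partial T| .
\]
So $\Phi(T)\ge1/(44\ell)>\psi$, which proves (\ref{eq:split}).

\emph{A fast algorithm does not.} Let $r=\lfloor\frac1{10}\log_{13}N\rfloor$,
and consider an algorithm that uses fewer than $r\ell$ rounds. Its output at a
branch vertex is determined by the shared randomness and by the ball of radius
$r\ell$ around that vertex, with the IDs, private random bits and any seed in
it. By the girth bound, all these balls are isomorphic rooted trees.

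Call a pair $(u,v)$ of branch vertices \emph{generic} if their balls are
disjoint and avoid the seed. The two labeled balls have the same joint
distribution for all generic pairs. So $\Pr[u\in T,\,v\in T]$ has a common value
$\pi$ on these pairs. At most $2\cdot13^{2r}\le2N^{1/5}$ vertices of $H'$ lie
within distance $2r$ of a given one. This also bounds the number of balls that
contain the seed. Thus, for each choice of a copy for $u$ and a copy for $v$, at
most a $6N^{-4/5}$ fraction of the pairs are not generic. Each of $\Ex a_1^2$,
$\Ex a_2^2$ and $\Ex a_1a_2$ is therefore within $6N^{-4/5}$ of $\pi$, and
\[
\Pr\big[\,|a_1-a_2|\ge1/2\,\big]\le4\,\Ex(a_1-a_2)^2\le96N^{-4/5}<1/100 .
\]
The theorem follows from (\ref{eq:split}), since
$r\ell=\Theta(\log(\psi\varsigma)/\psi)$.
\end{proof}

If $\psi\ge\sqrt\phi$, then $\psi\varsigma\ge\sqrt\varsigma$ and the bound is
$\Omega(\log\varsigma/\psi)$. This matches Theorem~\ref{thm:time} for fixed
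$\epsilon$. By averaging, for any distribution on seeds there is a fixed
assignment of IDs with success probability below $1/100$. So it does not matter
whether seeds are counted by number or by volume.

Taking $\psi=A\sqrt\phi$, for any constant $A\ge1$ and $\phi\le(45A)^{-2}$,
shows that the number of rounds in Theorem~\ref{thm:main} is optimal for fixed
$\epsilon$ and $\delta$. Taking also $\phi=C/\varsigma$ gives the bound
$\Omega(\sqrt n\log n)$, which rules out the guarantees stated
in~\cite[Theorems~3--5]{cs}.

\section{Local Clusters in the $k$-Machine Model}

The Conversion Theorem of~\cite{knpr} applies to our algorithm, but it
introduces a factor of the maximum degree. We avoid this because a node needs
only the sum of the values sent to it. The simulation treats heavy and light
vertices separately, an idea used for PageRank in~\cite{prs}.

\begin{theorem}\label{thm:k}
The output of the algorithm of Theorem~\ref{thm:main} can be computed in the
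$k$-machine model in
\[
O\!\left(\Big(\frac{\varsigma^{1+\epsilon}}{k^2}+\log n\Big)
\frac{\log\varsigma}{\sqrt\phi}\right)
\]
rounds, with high probability over the assignment of vertices to machines.
\end{theorem}

\begin{proof}
The machines learn $m$ and the parameters in $O(1)$ rounds. Consider one round
of Algorithm~\ref{alg:region} or~\ref{alg:heat}, and let $A$ be the set of
senders. The algorithm is deterministic, so $A$ does not depend on the
assignment. Call $v\in A$ heavy if $d_v\ge k$, and light otherwise. Each
estimate below is a Chernoff bound, with constants chosen to allow a union bound
over the polynomially many rounds and links.

Each machine sends the values of its heavy vertices to all machines. There are
at most $\vol(A)/k$ heavy vertices, so each machine has
$O(\vol(A)/k^2+\log n)$ of them.

For each neighbor $u$ of its light vertices, a machine sends to the home of $u$
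the sum of the values that these vertices would send to $u$. The light vertices
on one machine have volume $O(\vol(A)/k+k\log n)$. Condition on the set of
vertices on that machine. The remaining vertices are then independent and
uniform over the other $k-1$ machines, so each link carries
$O(\vol(A)/k^2+\log n)$ sums. One extra bit per link and round tells the
machines when all have finished.

For the sweep, let $A=\{f>[-\mu]\}$. The values of heavy vertices are again sent
to all machines. Each machine requests the value and the degree of every
neighbor of its light vertices, at the cost just computed. For each edge meeting
$A$, both values are now known at the home of an endpoint. We count the edge at
a light endpoint if it has one, otherwise at an endpoint outside $A$ if it has
one, and otherwise at a heavy endpoint, breaking ties by ID. Each machine then
sends its contributions to the $J$ volumes and boundary sizes to the home of the
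seed, in $O(J)$ rounds. That machine announces the threshold.

There are $O(\log\varsigma/\sqrt\phi)$ simulated rounds, and $J$ obeys the same
bound. The volumes of the sets $A$ sum to
$O(\varsigma^{1+\epsilon}\log\varsigma/\sqrt\phi)$. Adding the costs proves the
theorem.
\end{proof}

\end{document}
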